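\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,mathtools,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\LO}{\operatorname{LO}^\star}
\newcommand{\OW}{\textnormal{1W-LOCC}}
\newcommand{\LOCC}{\operatorname{LOCC}}
\newcommand{\SEP}{\operatorname{SEP}}
\newcommand{\PPT}{\operatorname{PPT}}

\allowdisplaybreaks

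\begin{document}

\title{Optimal Pufferfish Privacy of Multipartite Werner States under Local and PPT Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The measured hockey-stick divergence gives the optimal privacy parameters against an adversary whose measurements are restricted. For Werner states of two $d$-dimensional systems, the optimal parameter is $\delta=2/(d+1)$ for every measurement class between local and positive-partial-transpose (PPT) measurements. For $n$ systems, the best known result is the bound $3n(n-1)/(2d)$, which has the right order. We determine the exact value. For all $n\le d$ and $\varepsilon\ge0$, it is $\delta=1-\binom{d}{n}/\binom{d+n-1}{n}$ for every class between local and separable measurements. The same value is optimal for PPT measurements whenever it is at most $1/2$, which covers every case in which the earlier bound is nontrivial. We also evaluate the divergence analytically for families of multipartite Werner states. Finally, we prove that the agreement between the classes does not persist. For large $d$ and $n\ge16\sqrt d$, a measurement that is PPT across every cut distinguishes two Werner states without error, which no separable measurement can do unless $n>d$.
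\end{abstract}

\section{Introduction}

Two quantum states can be orthogonal and yet look almost alike to observers who hold different parts of the system and exchange only classical messages. This effect, known as data hiding~\cite{TDL}, provides privacy without added noise. Quantum pufferfish privacy (QPP)~\cite{NGW} can express such guarantees, since the class of measurements available to the adversary is one of its parameters.

Nuradha, Singh, and Wilde~\cite{NSW} identified the optimal QPP parameters with measured hockey-stick divergences and evaluated these for bipartite Werner states~\cite{Werner}. Local measurements with classical post-processing, local operations with classical communication (LOCC), and positive-partial-transpose (PPT) measurements all give the same value~\cite[Proposition~5]{NSW}. As a consequence, Werner states of local dimension $d$ are $(\varepsilon,2/(d+1))$-private against each of these classes~\cite[Proposition~7]{NSW}.

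With $n\le d$ parties, Werner states have $n!-1$ free parameters instead of one, and earlier work gives bounds on the largest PPT bias between two of them. Eggeling and Werner~\cite{EW} obtained $O(1/d)$ for fixed $n$, and Harrow~\cite{Harrow} obtained $6n^2/\sqrt d$. The closest result to ours is due to Akresh, Beckey, and Leditzky~\cite[Theorem~IV.1]{ABL}, who proved the upper bound
\begin{equation}\label{eq:ABL}
\frac32\cdot\frac{n(n-1)}{d}
\end{equation}
and showed that a local measurement attains the order $n^2/d$. These results do not give the optimal value, nor do they decide whether the measurement classes still agree exactly. Moreover, \eqref{eq:ABL} is trivial once $n(n-1)\ge 2d/3$.

Our goal is to find the exact privacy parameter. The answer, stated in Theorem~\ref{thm:main}, is expressed through
\begin{equation}\label{eq:c}
c_{n,d}\coloneqq\prod_{k=1}^{n-1}\frac{d-k}{d+k}=\binom dn\Big/\binom{d+n-1}{n}.
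\end{equation}
We first show that the optimal $\delta$ equals $1-c_{n,d}$ for all $n\le d$, all $\varepsilon\geq 0$, and all classes between local and separable measurements. We also extend the divergence formula of~\cite{NSW} to $n$ parties. Setting $n=2$ recovers both of the results of~\cite{NSW} quoted above.

Next, we show that $1-c_{n,d}$ is also optimal for PPT measurements whenever it is at most $1/2$. This replaces \eqref{eq:ABL} by an equality throughout the range in which \eqref{eq:ABL} is nontrivial.

Lastly, we show that the classes eventually separate. For large $d$, a PPT measurement distinguishes two Werner states perfectly once $n\ge16\sqrt d$. Thus privacy disappears at $\Theta(\sqrt d)$ parties against PPT measurements, but only at $\Theta(d)$ parties against LOCC or separable measurements.

\section{Notations and Definitions}

\subsubsection{Notations}
We consider $n$ systems, labeled by $[n]\coloneqq\{1,\dots,n\}$, each with Hilbert space $\mathbb C^d$. The partial transpose on the systems in $S\subseteq[n]$ is $T_S$. For $g$ in the symmetric group $\fS_n$, the unitary $P_g$ moves the content of system $k$ to system $g(k)$. The swap of systems $i$ and $j$ is $F_{ij}$. Transposing one of these two systems turns $F_{ij}$ into $\Gamma_{ij}\coloneqq|\Gamma\rangle\!\langle\Gamma|_{ij}$, where $|\Gamma\rangle\coloneqq\sum_{x=1}^d|x,x\rangle$. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$.

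\subsubsection{Measured Hockey-Stick Divergence}
We describe a binary measurement $\{M,I-M\}$ by the operator $M$, and we use the classes
\begin{equation}\label{eq:classes}
\begin{aligned}
\cM_{\LO}&\subseteq\cM_{\OW}\subseteq\cM_{\LOCC}\\
&\subseteq\cM_{\SEP}\subseteq\cM_{\PPT}.
\end{aligned}
\end{equation}
In $\cM_{\LO}$, each system is measured separately and the outcomes are post-processed. The next two classes allow one-way and unrestricted classical communication. We have $M\in\cM_{\SEP}$ if $M$ and $I-M$ are nonnegative combinations of projections onto product vectors $|\psi_1\rangle\otimes\dots\otimes|\psi_n\rangle$. Finally,
\begin{equation}
\cM_{\PPT}\coloneqq\{M:0\le T_S(M)\le I\ \ \forall S\subseteq[n]\}.
\end{equation}
Each class is closed under $M\mapsto I-M$.

\begin{definition}[Measured Hockey-Stick Divergence~\cite{NSW}]
For states $\rho,\sigma$, a class $\cM$ in \eqref{eq:classes}, and $\gamma\ge1$,
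\begin{equation}
E_\gamma^{\cM}(\rho\Vert\sigma)\coloneqq\sup_{M\in\cM}\Tr[M(\rho-\gamma\sigma)].
\end{equation}
\end{definition}

\subsubsection{Multipartite Werner States}
A state is a Werner state if it commutes with $U^{\otimes n}$ for every unitary $U$. We write $\cW_{n,d}$ for the set of these states. By Schur--Weyl duality, they are the states in the algebra $\cA_n\coloneqq\operatorname{span}\{P_g:g\in\fS_n\}$.

Suppose that $n\le d$. Then the vectors $P_g|1,\dots,n\rangle$ are orthonormal, so the operators $P_g$ are linearly independent. Put
\begin{equation}\label{eq:ab}
a\coloneqq\prod_{k=1}^{n-1}\Big(1-\frac kd\Big),\qquad b\coloneqq\prod_{k=1}^{n-1}\Big(1+\frac kd\Big),
\end{equation}
so that $c_{n,d}=a/b$. The normalized projections onto the symmetric and antisymmetric subspaces are
\begin{equation}\label{eq:Theta}
\Theta_+\coloneqq\frac{\sum_gP_g}{b\,d^n},\qquad\Theta_-\coloneqq\frac{\sum_g\operatorname{sgn}(g)P_g}{a\,d^n}.
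\end{equation}
The \emph{collision test} $K\in\cM_{\LO}$ measures every system in the computational basis and accepts if two outcomes agree. We write $\kappa(\rho)\coloneqq\Tr[K\rho]$. Note that $\kappa(\Theta_-)=0$.

\section{Werner States under Separable Measurements}

In this section, we show that, as far as a separable measurement can tell, every Werner state contains a fixed fraction of $\Theta_-$. We then use this to evaluate the divergence.

\begin{proposition}[Common Antisymmetric Component]\label{prop:common}
Let $2\le n\le d$, $\rho\in\cW_{n,d}$, and $M\in\cM_{\SEP}$. Then
\begin{equation}\label{eq:common}
\Tr[M\rho]\ge(1-\kappa(\rho))\Tr[M\Theta_-].
\end{equation}
Moreover, $1-\kappa(\rho)\ge c_{n,d}$, with equality for $\rho=\Theta_+$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:common}.
\end{IEEEproof}

\begin{remark}[Schur's Inequality]
Inequality \eqref{eq:common} is a form of Schur's inequality for generalized matrix functions~\cite{Schur}, and we include a short proof for completeness. Maassen and K\"ummerer~\cite{MK} related inequalities of this kind to entanglement witnesses for Werner states; see also~\cite{RH,RGKZ}.
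\end{remark}

\begin{proposition}[Measured Hockey-Stick Divergence for Multipartite Werner States]\label{prop:formula}
Let $2\le n\le d$ and $\rho\in\cW_{n,d}$. Set $\kappa\coloneqq\kappa(\rho)$ and $\omega^p\coloneqq p\rho+(1-p)\Theta_-$. For $p,q\in[0,1]$, $\gamma\ge1$, and each of the first four classes in \eqref{eq:classes},
\begin{multline}\label{eq:formula}
E_\gamma^{\cM}(\omega^q\Vert\omega^p)=\\ \max\{0,\ \kappa(q-\gamma p),\ 1-\gamma-\kappa(q-\gamma p)\}.
\end{multline}
If $\rho=\Theta_+$, so that $\kappa=1-c_{n,d}$, then \eqref{eq:formula} also holds for $\cM_{\PPT}$.
\end{proposition}
\begin{IEEEproof}
The operators $0$, $K$, and $I-K$ give the lower bound. The upper bound comes from applying \eqref{eq:common} to both $M$ and $I-M$. See Appendix~\ref{app:formula}.
\end{IEEEproof}

\medskip
Since $1-c_{2,d}=2/(d+1)$, the case $n=2$ and $\rho=\Theta_+$ is~\cite[Proposition~5]{NSW}.

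\section{Werner States under PPT Measurements}

In this section, we consider PPT measurements on arbitrary pairs of Werner states. The proof of \eqref{eq:common} relies on product vectors and is not available here. A different argument gives the same bound on the bias when the number of parties is not too large.

\begin{proposition}[Sharp Bound on the PPT Bias]\label{prop:ppt}
Let $2\le n\le d$, and suppose that $c_{n,d}\ge1/2$. Then, for all $\rho,\sigma\in\cW_{n,d}$,
\begin{equation}
E_1^{\PPT}(\rho\Vert\sigma)\le1-c_{n,d}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
We remove one system at a time and transpose the system being removed, a strategy taken from~\cite{AB,ABL}. Those works compare a state with its marginal and add up the errors. We compare it with the part of its permutation expansion that fixes the last system. This gives a nonlinear recursion for the acceptance probability that the collision test saturates at every step. See Appendix~\ref{app:ppt}.
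\end{IEEEproof}

\medskip
For large $d$, the hypothesis of Proposition~\ref{prop:ppt} reads $n\le(\sqrt{\ln2}+o(1))\sqrt d$. The next result shows that this range cannot be enlarged by more than a constant factor.

\begin{proposition}[Perfect PPT Discrimination]\label{prop:perfect}
There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$ and $n\ge16\sqrt d$. There exist $\rho,\sigma\in\cW_{n,d}$ and $M\in\cM_{\PPT}$ with
\begin{equation}
\Tr[M\rho]=1,\qquad\Tr[M\sigma]=0.
\end{equation}
\end{proposition}
\begin{IEEEproof}
From transpositions and $3$-cycles, we build a nonscalar Hermitian operator $H\in\cA_n$ such that the spectrum of every partial transpose of $H$ lies between the extreme eigenvalues of $H$. We then shift and rescale $H$. See Appendix~\ref{app:perfect}.
\end{IEEEproof}

\begin{remark}[PPT versus Separable Operators]
Werner states that are PPT across every cut but not fully separable are already known for three parties; see, e.g.,~\cite{RGKZ}. Proposition~\ref{prop:perfect} requires more, because $M$ and $I-M$ must both be PPT and must both be singular.
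\end{remark}

\section{Applications to Privacy}

In this section, we combine the preceding results. We use the special case of QPP called restricted quantum local differential privacy (QLDP) in~\cite{NSW}.

\begin{definition}[Restricted QLDP~\cite{NSW}]
A channel $\mathcal N$ is $(\varepsilon,\delta)$-QLDP under $(\cM,\mathcal S)$ if
\begin{equation}
\Tr[M\mathcal N(\rho)]\le e^\varepsilon\Tr[M\mathcal N(\sigma)]+\delta
\end{equation}
whenever $M\in\cM$ and $\rho,\sigma$ belong to the set of states $\mathcal S$.
\end{definition}

For the identity channel and $\mathcal S=\cW_{n,d}$, the smallest admissible $\delta$ is
\begin{equation}
\delta^{\cM}_{n,d}(\varepsilon)\coloneqq\sup_{\rho,\sigma\in\cW_{n,d}}E^{\cM}_{e^\varepsilon}(\rho\Vert\sigma).
\end{equation}

\begin{theorem}[Optimal QLDP for Multipartite Werner States]\label{thm:main}
Let $\varepsilon\ge0$.
\begin{enumerate}
\item If $2\le n\le d$ and $\cM$ is one of $\cM_{\LO}$, $\cM_{\OW}$, $\cM_{\LOCC}$, $\cM_{\SEP}$, then
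\begin{equation}\label{eq:main}
\delta^{\cM}_{n,d}(\varepsilon)=1-\prod_{k=1}^{n-1}\frac{d-k}{d+k}.
\end{equation}
\item If, in addition, this value is at most $1/2$, then \eqref{eq:main} also holds for $\cM_{\PPT}$.
\item If $d\ge d_0$ and $n\ge16\sqrt d$, then $\delta^{\PPT}_{n,d}(\varepsilon)=1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:common}, $\Tr[K(\Theta_+-e^\varepsilon\Theta_-)]=1-c_{n,d}$, which gives the lower bounds in parts 1 and 2. For the upper bounds, it suffices to take $\varepsilon=0$. If $M\in\cM_{\SEP}$, then Proposition~\ref{prop:common} yields
\begin{align}
&\Tr[M(\rho-\sigma)]\notag\\
&=1-\Tr[(I-M)\rho]-\Tr[M\sigma]\\
&\le1-c_{n,d}\big(\Tr[(I-M)\Theta_-]+\Tr[M\Theta_-]\big),
\end{align}
and the last line equals $1-c_{n,d}$. The upper bound in part 2 is Proposition~\ref{prop:ppt}, and part 3 follows from Proposition~\ref{prop:perfect}.
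\end{IEEEproof}

\begin{remark}[Comparison with the Earlier Bound]
Part 2 applies whenever \eqref{eq:ABL} is at most one. Indeed, in that case $k/d\le1/3$ for all $k<n$. By convexity, $\ln\frac{1+x}{1-x}\le3x\ln2$ on $[0,1/3]$, and so
\begin{equation}
c_{n,d}\ge2^{-3n(n-1)/(2d)}\ge1/2.
\end{equation}
The exact value satisfies $1-c_{n,d}\le n(n-1)/(d+1)$. For three parties it is $6d/((d+1)(d+2))$, whereas \eqref{eq:ABL} gives $9/d$. If $d\to\infty$ and $n^2/d\to x$, then it converges to $1-e^{-x}$.
\end{remark}

\begin{remark}[Complete Loss of Privacy]
Consider the least $n$ with $\delta^{\cM}_{n,d}(\varepsilon)=1$. For PPT measurements, it is $\Theta(\sqrt d)$ by parts 2 and 3. For LOCC and separable measurements, it lies between $d+1$ and $2d$. The lower bound is part 1. For the upper bound, split $2d$ systems into two halves and place the antisymmetric vector on each half. Two different splittings give linearly independent vectors on which $U^{\otimes2d}$ acts as $(\det U)^2$. Their span contains two orthogonal pure Werner states, and any two orthogonal multipartite pure states are perfectly distinguishable by LOCC~\cite{WSHV}.

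This separation concerns discrimination without error. At $n=\lceil16\sqrt d\,\rceil$, the gap between the PPT and separable values of $\delta$ tends to the small positive constant $e^{-256}$.
\end{remark}

\section{Concluding Remarks and Future Work}

We determined the optimal privacy parameter of $n$-party Werner states against local, LOCC, and separable measurements for all $n\le d$, and against PPT measurements whenever this value is at most $1/2$. In these cases, looking for a collision in a fixed basis is an optimal attack. We also showed that the PPT relaxation certifies no privacy at all once $n\geq16\sqrt d$ and $d$ is large.

Two ranges remain open: the PPT value for $n$ between about $0.83\sqrt d$ and $16\sqrt d$, and the LOCC and separable values for $d<n<2d$. We have not optimized the constant $16$, and the constant $d_0$ given by our proof is very large. It would be interesting to find the smallest $(n,d)$ for which the PPT and separable values differ.

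\onecolumn
\appendix

\subsection{Proof of Proposition~\ref{prop:common}}\label{app:common}

Let $|o\rangle\coloneqq|1,\dots,n\rangle$. There are $a\,d^n$ basis strings with distinct entries, and each has the form $U^{\otimes n}|o\rangle$. Hence every Werner state satisfies
\begin{equation}\label{eq:diag}
\langle o|\rho|o\rangle=\frac{1-\kappa(\rho)}{a\,d^n}.
\end{equation}

\underline{Inequality \eqref{eq:common}:}
By linearity, it suffices to take $M=|\psi\rangle\!\langle\psi|$ with $|\psi\rangle=|\psi_1\rangle\otimes\dots\otimes|\psi_n\rangle$. By the QR decomposition and unitary invariance, we can assume that $|\psi_k\rangle\in\operatorname{span}\{|1\rangle,\dots,|k\rangle\}$ for every $k$. The only string with distinct entries that can occur in $|\psi\rangle$ is then $|o\rangle$. Call its coefficient $z$.

Let $\Pi$ project onto the span of the vectors $P_g|o\rangle$. It commutes with every $P_g$, hence with $\rho$, and $\Pi|\psi\rangle=z|o\rangle$. Therefore
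\begin{equation}
\langle\psi|\rho|\psi\rangle\ge\langle\psi|\Pi\rho\Pi|\psi\rangle=|z|^2\langle o|\rho|o\rangle=(1-\kappa(\rho))\,|z|^2\langle o|\Theta_-|o\rangle=(1-\kappa(\rho))\langle\psi|\Theta_-|\psi\rangle.
\end{equation}
The second equality uses \eqref{eq:diag} for both states. The last one holds because $\Theta_-$ annihilates every string with a repeated entry.

\underline{Collision probability:}
Write $\rho=\sum_gr_gP_g$. Then $r_g=\langle o|P_g^\dagger\rho|o\rangle$. The strings $|o\rangle$ and $P_g|o\rangle$ have the same probability under $\rho$, so the Cauchy--Schwarz inequality gives $|r_g|\le\langle o|\rho|o\rangle$. Since $\Tr[P_g]>0$ and $\sum_g\Tr[P_g]=b\,d^n$,
\begin{equation}
1=\sum_gr_g\Tr[P_g]\le b\,d^n\langle o|\rho|o\rangle=\frac{1-\kappa(\rho)}{c_{n,d}}.
\end{equation}
For $\Theta_+$ all coefficients $r_g$ are equal, and equality holds.

\subsection{Proof of Proposition~\ref{prop:formula}}\label{app:formula}

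We first extend \eqref{eq:common} to PPT measurements when $\rho=\Theta_+$. The symmetric half of the argument appears in the proof of~\cite[Lemma~4]{AB}. For a product projection $M$, the two inequalities in \eqref{eq:HM} are those of Hadamard and Marcus~\cite{Marcus}.

\begin{lemma}\label{lem:HM}
If $2\le n\le d$ and $M\in\cM_{\PPT}$, then $\Tr[M\Theta_+]\ge c_{n,d}\Tr[M\Theta_-]$.
\end{lemma}
\begin{IEEEproof}
Let $Y_k^+\coloneqq\sum_{g\in\fS_k}P_g$ and $Y_k^-\coloneqq\sum_{g\in\fS_k}\operatorname{sgn}(g)P_g$, acting as the identity on the last $n-k$ systems. Decomposing $\fS_{k+1}$ into cosets gives $Y_{k+1}^\pm=Y_k^\pm\big(I\pm\sum_{i\le k}F_{i,k+1}\big)$. Thus
\begin{equation}
\pm T_{\{k+1\}}\big(Y_{k+1}^\pm-Y_k^\pm\big)=Y_k^\pm\sum_{i\le k}\Gamma_{i,k+1}\ge0,
\end{equation}
because the two factors are positive semi-definite and commute. Taking the trace against $T_{\{k+1\}}(M)\ge0$ and summing over $k$, we obtain
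\begin{equation}\label{eq:HM}
\Tr[MY_n^-]\le\Tr[M]\le\Tr[MY_n^+].
\end{equation}
The claim now follows from \eqref{eq:Theta}.
\end{IEEEproof}

\medskip
\underline{Lower bound:}
We have $\Tr[K\omega^p]=\kappa p$. Hence $0$, $K$, and $I-K$, which belong to $\cM_{\LO}$, attain the three terms in \eqref{eq:formula}.

\underline{Upper bound:}
Let $M\in\cM_{\SEP}$, or let $M\in\cM_{\PPT}$ and $\rho=\Theta_+$. Put $x\coloneqq\Tr[M\Theta_-]\in[0,1]$. Applying Proposition~\ref{prop:common} or Lemma~\ref{lem:HM} to $M$ and to $I-M$ gives $(1-\kappa)x\le\Tr[M\rho]\le(1-\kappa)x+\kappa$. So $\Tr[M\rho]=(1-\kappa)x+\kappa y$ for some $y\in[0,1]$, and
\begin{equation}
\Tr[M(\omega^q-\gamma\omega^p)]=y\,\kappa(q-\gamma p)+x\,\big(1-\gamma-\kappa(q-\gamma p)\big).
\end{equation}
The coefficients of $x$ and $y$ add up to $1-\gamma\le0$, so at most one of them is positive. This proves \eqref{eq:formula}.

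\subsection{Proof of Proposition~\ref{prop:ppt}}\label{app:ppt}

\begin{lemma}\label{lem:remove}
Let $1\le k<d$ and $\rho\in\cW_{k+1,d}$. There exist $t>0$, $\rho'\in\cW_{k,d}$, and a Hermitian operator $Z$ such that
\begin{equation}
\rho=t\,\rho'\otimes\frac Id+Z,\qquad\big\|T_{\{k+1\}}(Z)\big\|_1\le\frac{kt}{d}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The operator $\sqrt\rho$ belongs to $\cA_{k+1}$. Sorting its terms into left cosets of $\fS_k$ gives $\sqrt\rho=\sum_{i=1}^{k+1}F_{i,k+1}(X_i\otimes I)$ with $X_i\in\cA_k$, where $F_{k+1,k+1}\coloneqq I$. Consequently,
\begin{equation}
\rho=\sum_iX_i^\dagger X_i\otimes I+Z,\qquad Z\coloneqq\sum_{i\ne j}(X_i^\dagger\otimes I)F_{i,k+1}F_{j,k+1}(X_j\otimes I).
\end{equation}
The first sum equals $t\rho'\otimes I/d$, where $t\coloneqq d\sum_i\|X_i\|_2^2>0$ and $\rho'\in\cW_{k,d}$.

For $i\ne j$, the permutation $F_{i,k+1}F_{j,k+1}$ moves system $k+1$. It therefore equals $(P_g\otimes I)F_{l,k+1}$ for some $g\in\fS_k$ and $l\le k$. The partial transpose of the corresponding term of $Z$ is $(X_i^\dagger P_g\otimes I)\Gamma_{l,k+1}(X_j\otimes I)$. Since $\Tr_{k+1}[\Gamma_{l,k+1}]=I$, every operator $X$ on the first $k$ systems satisfies $\|\Gamma_{l,k+1}^{1/2}(X\otimes I)\|_2=\|X\|_2$. By H\"older's inequality, the transposed term has trace norm at most $\|X_i\|_2\|X_j\|_2$. Hence
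\begin{equation}
\big\|T_{\{k+1\}}(Z)\big\|_1\le\sum_{i\ne j}\|X_i\|_2\|X_j\|_2\le k\sum_i\|X_i\|_2^2=\frac{kt}d,
\end{equation}
as claimed.
\end{IEEEproof}

\medskip
Define the increasing convex functions
\begin{equation}\label{eq:fk}
f_k(u)\coloneqq\max\left\{1-\frac{1-u}{1+k/d},\ \frac{u}{1-k/d}\right\},\qquad f\coloneqq f_{n-1}\circ\dots\circ f_1.
\end{equation}

\begin{lemma}\label{lem:recursion}
If $n\le d$, $\rho\in\cW_{n,d}$, and $M\in\cM_{\PPT}$, then $\Tr[M\rho]\le f(\Tr[M]/d^n)$.
\end{lemma}
\begin{IEEEproof}
We use induction on $n$. For $n=1$, the only Werner state is $I/d$ and $f$ is the identity. Let $n=k+1$, and apply Lemma~\ref{lem:remove}. The operator $M'\coloneqq\Tr_{k+1}[M]/d$ is a PPT measurement operator on $k$ systems with the same normalized trace as $M$. Put $u'\coloneqq\Tr[M'\rho']$.

Since $0\le T_{\{k+1\}}(M)\le I$, the number $\Tr[MZ]$ is at most the trace of the positive part of $T_{\{k+1\}}(Z)$. Together with $\Tr[Z]=1-t$, this gives
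\begin{equation}\label{eq:affine}
\Tr[M\rho]\le tu'+\frac12\left(1-t+\frac{kt}d\right).
\end{equation}
We also have $|1-t|\le kt/d$, that is, $(1+k/d)^{-1}\le t\le(1-k/d)^{-1}$. The right-hand side of \eqref{eq:affine} is affine in $t$, and its values at these two endpoints are the two terms of $f_k(u')$. Thus $\Tr[M\rho]\le f_k(u')$. The induction hypothesis for $M'$ and $\rho'$ completes the proof.
\end{IEEEproof}

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:ppt}:}
Write $c\coloneqq c_{n,d}=a/b$. By assumption, $a\ge c\ge1/2$. The two terms in \eqref{eq:fk} agree at $u=(1-k/d)/2$, where both equal $1/2$. So the first term is the maximum whenever its value is at most $1/2$, and the second is the maximum whenever $u\ge1/2$.

Starting from $u=a$, the second term is used at every step. Starting from $u=1-a$, the iterates of the first terms increase to $1-a/b\le1/2$, so the first term is used at every step. Therefore
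\begin{equation}\label{eq:endpoints}
f(a)=1,\qquad f(1-a)=1-c.
\end{equation}

Let $M\in\cM_{\PPT}$, $u\coloneqq\Tr[M]/d^n$, and $\beta\coloneqq\Tr[M(\rho-\sigma)]$. We apply Lemma~\ref{lem:recursion} to $M$ and to $I-M$. If $u\le1-a$, then $\beta\le\Tr[M\rho]\le f(1-a)=1-c$. If $u\ge a$, then $\beta\le\Tr[(I-M)\sigma]\le f(1-a)=1-c$. If $1-a\le u\le a$, then
\begin{equation}
\beta=\Tr[M\rho]+\Tr[(I-M)\sigma]-1\le f(u)+f(1-u)-1.
\end{equation}
The right-hand side is convex in $u$, and by \eqref{eq:endpoints} it equals $1-c$ at both ends of the interval. Thus $\beta\le1-c$ in all cases.

\subsection{Proof of Proposition~\ref{prop:perfect}}\label{app:perfect}

It suffices to treat $n=2m$ with $m\coloneqq\lceil\sqrt{60d}\,\rceil$. Indeed, $2m\le16\sqrt d$ for large $d$, and further systems can be added by tensoring $M$ with $I$ and both states with $I/d$. Throughout this appendix $d\to\infty$, so that $n\le d$ and $m^2/d\to60$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the other variables. For operators, they refer to the operator norm.

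We first construct $H$ and show that it has an eigenvalue at least $1-o(1)$ and an eigenvalue at most $-1$. For each $S$, we then cover the Hilbert space by subspaces $\cV_0,\cV_1,\dots$ that are invariant under $T_S(H)$. On $\cV_0$, the spectrum of $T_S(H)$ lies between the extreme eigenvalues of $H$, with no error term. On the other subspaces, its modulus stays below a constant smaller than one, so asymptotic estimates suffice there.

\medskip
\subsubsection{Construction}
Split the systems into $A\coloneqq\{1,\dots,m\}$ and $B\coloneqq\{m+1,\dots,n\}$. A pair of systems is \emph{inner} if it lies within $A$ or within $B$, and \emph{crossing} otherwise. Set
\begin{equation}
\zeta\coloneqq\frac{1/8+\mathrm i\pi}{60},\qquad r\coloneqq\left|\frac23-\zeta\right|,\qquad\theta\coloneqq r+\frac13,\qquad\ell\coloneqq\frac{160}3.
\end{equation}
We have $r^2=\frac49-\frac{10-\pi^2-1/64}{3600}$ and $0.11<10-\pi^2-1/64<0.12$. Hence $0.66<r<2/3$ and $0.99<\theta<1$.

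From now on, a \emph{cycle} is a transposition or a $3$-cycle in $\fS_n$. Its weight is
\begin{equation}
w(\tau)\coloneqq\begin{cases}
-1/d&\text{if $\tau$ transposes an inner pair},\\
-(1/3+\zeta)/d&\text{if $\tau$ transposes a crossing pair},\\
-1/(3nd)&\text{if $\tau$ is a $3$-cycle}.
\end{cases}
\end{equation}
Because $n^2/d$ is bounded, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:weights}
\sum_{\tau\text{ moves }k}|w(\tau)|\le\frac{C_1}n\quad\text{for each }k\in[n],\qquad\sum_\tau|w(\tau)|\le C_1.
\end{equation}
A \emph{family} $\cF$ is a possibly empty set of cycles with pairwise disjoint supports. Let $w(\cF)$ be the product of their weights, and let $P_{\cF}$ be the product of their permutation operators. For a set $\cC$ of cycles, define
\begin{equation}
L_{\cC}\coloneqq\sum_{\tau\in\cC}w(\tau)P_\tau,\qquad W_{\cC,k}\coloneqq\sum_{\cF}w(\cF)P_{\cF},
\end{equation}
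where the second sum runs over the families $\cF\subseteq\cC$ in which the number of $3$-cycles is at most $k$. Put $h\coloneqq\lfloor n^{1/4}\rfloor$. We write $L$ and $W$ for these operators when $\cC$ contains all cycles and $k=h$, and we define
\begin{equation}
H\coloneqq e^{-\ell}\,\frac{W+W^\dagger}2\in\cA_n.
\end{equation}
Reversing a cycle does not change its weight, so $W^\dagger$ is obtained from $W$ by replacing $\zeta$ with $\bar\zeta$. All norm estimates below are unaffected by this replacement.

\begin{lemma}\label{lem:exp}
Uniformly in $\cC$ and $k\ge h/2$, we have $W_{\cC,k}=\exp(L_{\cC})+o(1)$.
\end{lemma}
\begin{IEEEproof}
Expand $L_{\cC}^s/s!$ as a sum over ordered $s$-tuples of cycles. The tuples with disjoint supports give each family of size $s$ with coefficient $w(\cF)$. By \eqref{eq:weights}, the other tuples contribute at most $\binom s2\frac3nC_1^s/s!$ in norm, and the sum of this over $s$ is $O(1/n)$. The families omitted from $W_{\cC,k}$ contribute at most $\sum_{s>k}C_1^s/s!=o(1)$.
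\end{IEEEproof}

\medskip
\subsubsection{Extreme Eigenvalues}
Define
\begin{equation}
G\coloneqq\frac1d\sum_{i\in A,\,j\in B}F_{ij},\qquad
R\coloneqq\frac2{3d}\sum_{\{i,j\}\text{ inner}}(I+F_{ij})+\frac1{3nd}\sum_{\substack{D\subseteq[n]\\|D|=3}}\ \sum_{g\in\fS_D}P_g,
\end{equation}
where $\fS_D$ is the group of permutations of $D$. The operator $R$ is a nonnegative combination of projections, so $R\ge0$. Its identity coefficient is $\frac{2m(m-1)}{3d}+\frac1{3nd}\binom n3$, which tends to $40+\frac{40}3=\ell$. Each transposition belongs to $n-2$ of the groups $\fS_D$, and each $3$-cycle belongs to one. Comparing coefficients gives
\begin{equation}\label{eq:L}
L=\ell I-R-\zeta G+o(1).
\end{equation}

\begin{lemma}\label{lem:extreme}
The largest and smallest eigenvalues of $H$ satisfy $\lambda_+\ge1-o(1)$ and $\lambda_-\le-e^{1/8}+o(1)$.
\end{lemma}
\begin{IEEEproof}
Let $u_-$ be the normalized antisymmetrization of $|1,\dots,n\rangle$. Let $u_+$ be the tensor product of the normalized antisymmetrizations of $|1,\dots,m\rangle$ on $A$ and $|m+1,\dots,n\rangle$ on $B$. Both vectors change sign under every inner transposition, and every triple $D$ contains an inner pair. Hence $Ru_\pm=0$.

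We have $Gu_-=-(m^2/d)u_-$. For $i\in A$ and $j\in B$, the labels $1,\dots,m$ occupy the systems $(A\setminus\{i\})\cup\{j\}$ in $F_{ij}u_+$. These $m^2$ vectors are therefore orthonormal, and $\|Gu_+\|=m/d=o(1)$. By \eqref{eq:L},
\begin{equation}
Lu_+=\ell u_++o(1),\qquad Lu_-=(\ell+1/8+\mathrm i\pi)u_-+o(1).
\end{equation}
Since $\|L\|\le C_1$, Lemma~\ref{lem:exp} gives $Wu_+=e^\ell u_++o(1)$ and $Wu_-=-e^{\ell+1/8}u_-+o(1)$. Taking the expectation of $H$ in these two vectors proves the claim.
\end{IEEEproof}

\medskip
Fix $S\subseteq[n]$, and let $S^c$ be its complement. Let $\cE_S\colon\cA_n\to\cA_n$ delete all terms $P_g$ with $g(S)\ne S$. This map is unital and positive. To see positivity, write $X=\sum_sP_sX_s$, where $s$ runs over representatives of the left cosets of the stabilizer of $S$ and each $X_s$ is a combination of permutations preserving $S$. Then $\cE_S(X^\dagger X)=\sum_sX_s^\dagger X_s$. In particular,
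\begin{equation}\label{eq:EH}
\lambda_-I\le\cE_S(H)\le\lambda_+I.
\end{equation}
Let $\varphi\in[0,1]$ be the fraction of the $m^2$ crossing pairs that lie within $S$ or within $S^c$. Then $\|\cE_S(G)\|\le60\varphi+o(1)$. By \eqref{eq:L}, $R\ge0$, and $\operatorname{Re}\zeta=1/480$, the Hermitian part of $\cE_S(L)$ is at most $(\ell+\varphi/8+o(1))I$. The standard bound $\|e^X\|\le\|e^{(X+X^\dagger)/2}\|$ now gives
\begin{equation}\label{eq:background}
\|\exp(\cE_S(L))\|\le e^{\ell+\varphi/8}+o(1).
\end{equation}

\medskip
\subsubsection{Invariant Subspaces}
We use traceless tensors and the diagram calculus of the walled Brauer algebra~\cite{Brauer}, and we derive the facts that we need.

An \emph{arc} is a pair $(i,j)\in S\times S^c$. A vector $v$ on a set $J$ of systems is \emph{traceless} if $\langle\Gamma|_{ij}\,v=0$ for every arc within $J$. Given a set $Q$ of $N$ disjoint arcs and a traceless vector $v$ on the set $J$ of the remaining systems, put
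\begin{equation}
|Q,v\rangle\coloneqq\bigotimes_{(i,j)\in Q}|\Gamma\rangle_{ij}\otimes v.
\end{equation}
Let $\cV_N$ be the span of these vectors, where $0\le N\le m$. The orthogonal complement of the traceless vectors is spanned by vectors of the form $|\Gamma\rangle_{ij}\otimes v'$. By induction on the number of systems, the subspaces $\cV_N$ together span $(\mathbb C^d)^{\otimes n}$.

A \emph{loop} of a permutation $g$, relative to $Q$, is a cyclic sequence of distinct arcs $(i_1,j_1),\dots,(i_s,j_s)$ of $Q$ such that $g(j_t)=i_{t+1}$ for all $t$, with indices taken modulo $s$. Let $\nu(g)$ be the number of loops.

\begin{lemma}\label{lem:action}
The vector $T_S(P_g)|Q,v\rangle$ is either zero or equal to $d^{\nu(g)}|Q',v'\rangle$, where $|Q'|=|Q|$, the vector $v'$ is traceless, and $\|v'\|=\|v\|$. If $Q$ is empty and $g(S)\ne S$, then it is zero.
\end{lemma}
\begin{IEEEproof}
For input and output strings $x$ and $y$, put $(s_k,t_k)\coloneqq(y_k,x_k)$ if $k\in S$, and $(s_k,t_k)\coloneqq(x_k,y_k)$ otherwise. Then $\langle y|T_S(P_g)|x\rangle=\prod_k\delta(s_k,t_{g(k)})$, and an arc $(i,j)\in Q$ contributes $\delta(t_i,s_j)$. Draw the directed edges $s_k\to t_{g(k)}$ and $t_i\to s_j$. They form disjoint closed and open paths. The closed paths are the loops, and each gives a factor $d$ when we sum over $x$.

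An open path starts at an output in $S$ or an input in $J\cap S^c$. It ends at an output in $S^c$ or an input in $J\cap S$. If some path joins two inputs, it contracts $v$ with $\langle\Gamma|$ along an arc, and the result is zero. This happens, in particular, if $Q$ is empty and $g(S)\ne S$. Otherwise, each system of $v$ is moved to an output on the same side of the cut, and the remaining outputs are joined into $|Q|$ arcs.
\end{IEEEproof}

\medskip
Thus each $\cV_N$ is invariant under $T_S(H)$. As $T_S(H)$ is Hermitian, each of its eigenvalues occurs on some $\cV_N$.

If $g(S)=S$, then $T_S(P_g)$ is the permutation operator obtained by reversing the cycles of $g$ within $S$. Such reversals preserve weights. Let $\cC(J')$ be the set of cycles within $J'$, and let $\cC_S(J')$ be the set of cycles within $J'\cap S$ or within $J'\cap S^c$. For a traceless vector $v$ on $J\supseteq J'$, Lemma~\ref{lem:action} gives
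\begin{equation}\label{eq:traceless}
T_S\big(W_{\cC(J'),k}\big)\,v=W_{\cC_S(J'),k}\,v,
\end{equation}
and this vector is again traceless. The same holds with $\bar\zeta$ in place of $\zeta$. Taking $J'=[n]$ shows that $T_S(H)$ and $\cE_S(H)$ agree on $\cV_0$. By \eqref{eq:EH}, the eigenvalues of $T_S(H)$ on $\cV_0$ lie in $[\lambda_-,\lambda_+]$.

\medskip
\subsubsection{Subspaces with at Least One Arc}

\begin{lemma}\label{lem:arcs}
Uniformly in $S$ and $N\ge1$, every eigenvalue of $T_S(H)$ on $\cV_N$ has modulus at most $\theta+o(1)$.
\end{lemma}
\begin{IEEEproof}
Let $\iota(Q)$ be the number of inner arcs in $Q$. For $\mu\in\{1,1/4\}$ and $x\in\cV_N$, define
\begin{equation}
\|x\|_{(\mu)}\coloneqq\inf\bigg\{\sum_Q\mu^{\iota(Q)}\|v_Q\|:\ x=\sum_{|Q|=N}|Q,v_Q\rangle\bigg\}.
\end{equation}
This is a norm, since it is at least $\mu^Nd^{-N/2}\|x\|$. Suppose that
\begin{equation}\label{eq:goal}
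\big\|T_S(W)|Q,v\rangle\big\|_{(\mu)}\le\big(\theta e^\ell+o(1)\big)\,\mu^{\iota(Q)}
\end{equation}
for all $Q$ with $|Q|=N$ and all traceless unit vectors $v$, and that the same holds for $W^\dagger$. Then the induced norm of $T_S(H)$ on $\cV_N$ is at most $\theta+o(1)$, which bounds its eigenvalues. So it suffices to prove \eqref{eq:goal}, and we can choose $\mu$ depending on $N$.

\medskip
\underline{Counting loops:}
Fix $Q$ and $v$, and write $\nu(\cF)$ for the number of loops of the product of a family $\cF$. A cycle $\tau$ is \emph{tied} to the arc $(i,j)\in Q$ if $\tau(j)=i$. It is \emph{free} if it is tied to no arc of $Q$. The cycles tied to $(i,j)$ are the transposition of $i$ and $j$ and the $3$-cycles $j\mapsto i\mapsto k\mapsto j$. In the latter case, we call $k$ the \emph{third point}.

A cycle of length at most three has at most one step from $S^c$ into $S$. It follows that the loops of length one correspond to the tied cycles of $\cF$, that a loop of length $s\ge2$ uses $s$ distinct free cycles, and that different loops use different cycles.

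The cycles containing a prescribed step $j\mapsto i$ have total absolute weight at most $2/d$. Give each cycle the weight $4|w(\tau)|$ and each loop an extra factor $d$. The total weight of all possible loops of length at least two, each recorded together with the cycles it uses, is then at most
\begin{equation}
\Lambda\coloneqq\sum_{s\ge2}d\left(\frac{8N}d\right)^s=O\!\left(\frac{N^2}d\right)=O(1).
\end{equation}
A family of free cycles is determined by its set of loops, recorded in this way, and by its set of remaining cycles. Hence there is an absolute constant $C_2$ such that
\begin{equation}\label{eq:free}
\sum_{\cF_0\text{ free}}4^{|\cF_0|}\,|w(\cF_0)|\,d^{\nu(\cF_0)}\le e^{4C_1+\Lambda}\le C_2.
\end{equation}
The terms with $\nu(\cF_0)\ge1$ contribute at most $e^{4C_1}(e^\Lambda-1)=O(N^2/d)$.

We sum over the tied transpositions exactly. For an arc $\alpha=(i,j)$, let $w(\alpha)$ be the weight of its transposition. Since $\Gamma_{ij}|\Gamma\rangle_{ij}=d|\Gamma\rangle_{ij}$, an arc that meets no other cycle of the family contributes the factor $1+d\,w(\alpha)$, and
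\begin{equation}\label{eq:stay}
|1+d\,w(\alpha)|=\begin{cases}0&\text{if $\alpha$ is inner},\\ r&\text{if $\alpha$ is crossing}.\end{cases}
\end{equation}

\medskip
\underline{Many arcs:}
Take $\mu=1$. Group the families in $W$ according to their set $\cF_0$ of free cycles and their set $\cF_1$ of tied $3$-cycles. Let $\cF_1'\subseteq\cF_1$ consist of the cycles whose third point lies outside $J$. At least $N-3|\cF_0|-|\cF_1|-|\cF_1'|$ arcs meet no cycle of $\cF_0\cup\cF_1$. By Lemma~\ref{lem:action} and \eqref{eq:stay}, the contribution of the group has norm at most
\begin{equation}
|w(\cF_0)|\,d^{\nu(\cF_0)}\,(3n)^{-|\cF_1|}\,r^{\,N-3|\cF_0|-|\cF_1|-|\cF_1'|}.
\end{equation}
Since $|\cF_1|\le h$, this remains an upper bound after multiplication by $t^{h-|\cF_1|}$, for any $t\ge1$.

We now let each arc choose independently either no tied $3$-cycle, or one of at most $n$ third points in $J$, or one of at most $2N$ third points outside $J$. This only adds nonnegative terms. Using $r^{-3}\le4$, $3r\ge1$, and \eqref{eq:free}, we get
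\begin{equation}\label{eq:many}
\big\|T_S(W)|Q,v\rangle\big\|_{(1)}\le C_2\,t^h\left(r+\frac1t\Big(\frac13+\frac{2N}n\Big)\right)^N.
\end{equation}
If $N>\sqrt n$, choose $t=4$. As $2N\le n$ and $h\le n^{1/4}$, the bound is at most $C_24^h\theta^{\sqrt n}=o(1)$. If $N\le\sqrt n$, choose $t=1$. For large $d$, the bound is at most $C_2\big(\frac{1+\theta}2\big)^N$. Hence there is an absolute constant $N_0$ such that, for large $d$ and all $N>N_0$, the left-hand side of \eqref{eq:many} is at most one. This proves \eqref{eq:goal} for $N>N_0$.

\medskip
\underline{Few arcs:}
Let $1\le N\le N_0$, and take $\mu=1/4$. Call a family \emph{regular} if its free cycles and the third points of its tied $3$-cycles all lie within $J$.

The sum of $|w(\cF)|\,d^{\nu(\cF)}$ over the families that are not regular is $O(1/n)$. To see this, note that the choice of a tied cycle for one arc, or of none, gives a factor at most $1+1+\frac13$, and that the free cycles give a factor at most $C_2$. Requiring a loop of length at least two reduces the latter factor to $O(1/d)$. In the absence of such loops, requiring a free cycle to meet an arc reduces it to $2N_0(C_1/n)e^{C_1}$, by \eqref{eq:weights}. Finally, requiring a given arc to have a third point outside $J$ reduces the factor of that arc to $2N_0/(3n)$. Since $4^{-N_0}\le\mu^{\iota(\cdot)}\le1$, all these families are absorbed by the $o(1)$ term in \eqref{eq:goal}.

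For the regular families, fix the set $Q_1\subseteq Q$ of arcs that have a tied $3$-cycle, together with their distinct third points. Let $J'$ be $J$ without these points. The tied transpositions give the factor $\prod_{\alpha\in Q\setminus Q_1}(1+d\,w(\alpha))$. By \eqref{eq:traceless}, summing over the free cycles replaces $v$ with the traceless vector $W_{\cC_S(J'),\,h-|Q_1|}\,v$. The set $J'$ misses at most $3N_0$ systems, so $L_{\cC_S(J')}=\cE_S(L)+O(1/n)$ by \eqref{eq:weights}. Lemma~\ref{lem:exp} and \eqref{eq:background} then show that this vector has length at most $e^{\ell+\varphi/8}+o(1)$.

It remains to apply the tied $3$-cycles. Following the paths in the proof of Lemma~\ref{lem:action}, the $3$-cycle tied to $\alpha=(i,j)$ with third point $k$ gives the factor $-1/(3n)$, relabels one system of the traceless vector, and replaces $\alpha$ with
\begin{equation}
\alpha_k\coloneqq\begin{cases}(k,j)&\text{if }k\in S,\\(i,k)&\text{if }k\in S^c.\end{cases}
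\end{equation}
Apply the triangle inequality, and then let the third points range independently over $[n]$. The regular families contribute at most
\begin{equation}\label{eq:regular}
\mu^{\iota(Q)}\big(e^{\ell+\varphi/8}+o(1)\big)\prod_{\alpha\in Q}\beta_\alpha,\qquad
\beta_\alpha\coloneqq|1+d\,w(\alpha)|+\frac1{3n}\sum_{k=1}^n4^{\iota(\alpha)-\iota(\alpha_k)},
\end{equation}
where $\iota(\alpha)$ is $1$ for an inner arc and $0$ for a crossing arc.

If $\alpha$ is inner, then $\alpha_k$ is inner for exactly $m$ values of $k$. Therefore
\begin{equation}
\beta_\alpha=\frac{m+4m}{6m}=\frac56<\theta-\frac18\le\theta-\frac\varphi8.
\end{equation}
If $\alpha=(i,j)$ is crossing, we can assume by symmetry that $i\in A$ and $j\in B$. Then $\alpha_k$ is inner exactly when $k$ belongs to $\Delta\coloneqq(B\cap S)\cup(A\cap S^c)$. Every crossing pair within $S$ or within $S^c$ has a member in $\Delta$, so $\varphi m^2\le|\Delta|\,m$. Therefore
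\begin{equation}
\beta_\alpha=r+\frac13-\frac34\cdot\frac{|\Delta|}{6m}=\theta-\frac{|\Delta|}{8m}\le\theta-\frac\varphi8.
\end{equation}
In both cases $\beta_\alpha\le\theta e^{-\varphi/8}<1$. Since $N\ge1$, the bound in \eqref{eq:regular} is at most $\mu^{\iota(Q)}(\theta e^\ell+o(1))$. This proves \eqref{eq:goal} for $1\le N\le N_0$.
\end{IEEEproof}

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:perfect}:}
The constant $\theta<1$ does not depend on $d$. By Lemmas~\ref{lem:extreme} and~\ref{lem:arcs}, for all sufficiently large $d$, all $S$, and all $N\ge1$, the eigenvalues of $T_S(H)$ on $\cV_N$ lie in $[\lambda_-,\lambda_+]$. We showed the same for $\cV_0$ after \eqref{eq:traceless}. Thus $\lambda_-I\le T_S(H)\le\lambda_+I$ for every $S\subseteq[n]$, and so
\begin{equation}
M\coloneqq\frac{H-\lambda_-I}{\lambda_+-\lambda_-}\in\cM_{\PPT}.
\end{equation}
Let $\rho$ and $\sigma$ be the normalized spectral projections of $H$ for $\lambda_+$ and $\lambda_-$, respectively. They are Werner states because $H\in\cA_n$, and they satisfy $\Tr[M\rho]=1$ and $\Tr[M\sigma]=0$.

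\end{document}
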